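\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage{fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Prob}{\mathscr P}
\newcommand{\Mart}{\mathscr M}
\newcommand{\Irr}{\mathscr I}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Lsym}{\mathcal L_{\mathrm{sym}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fb}{\overline F}
\newcommand{\Unif}{\mathrm{Unif}}

\begin{document}

\title{The price of changing the reference measure\\ for semidiscrete $q$-Bass martingales}
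\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-Bass martingale is designed to maximize the covariance of its transition kernel with one reference measure $q$. We ask within which factor a single martingale can be optimal for all reference measures at once, for irreducible marginals on the line whose initial law has $n$ atoms. Against symmetric reference measures the answer is $\ln n+O(1)$: for some marginals no martingale coupling does better than $\ln n-1$, while a $q$-Bass martingale with $q$ adapted to the marginals always achieves $\ln n+3$. Against all reference measures we obtain the upper bound $2\ln n+6$. For atoms of equal weight the exact order is $\ln n/\ln\ln n$. If a symmetric $q$ is fixed before the marginals, the worst-case factor of the $q$-Bass martingale against symmetric reference measures is at least $n-1$. It is at most $2n-1$ for the Cauchy law, and infinite for the Gaussian law as soon as $n\ge3$.
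\end{abstract}

\section{Introduction}

Bass's solution of the Skorokhod embedding problem \cite{Ba83} writes a given law as a monotone image of a Gaussian variable and then passes to conditional expectations. With a non-trivial starting law, the same construction solves the martingale Benamou--Brenier problem for irreducible marginals on the line \cite{BBHK}. Tschiderer \cite{Ts} replaced the Gaussian law by a general reference measure $q$. Acciaio and Marini \cite{AM1} proved that the resulting $q$-Bass martingale exists for every absolutely continuous $q$, provided that the marginals are irreducible and the first one is finitely supported. Existence has since been studied for general initial laws \cite{AM2}, for state-dependent references \cite{Ma} and in higher dimension \cite{Er}, where the Bass structure no longer implies optimality \cite{BHP}.

These results take the reference as given. In \cite{AM1} the $q$-Bass martingale is put forward as the martingale counterpart of monotone transport. On the line, however, the monotone coupling has a further property: it is optimal for all convex costs of the displacement simultaneously. One may therefore ask whether the quantifiers in the existence theorem can be exchanged, so that one martingale serves every $q$, at least up to a constant factor. We show that this is impossible, and we determine how the unavoidable factor grows with the number of atoms.

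\paragraph{The $q$-Bass martingale.}
Throughout, $n\ge2$, $\nu\in\Prob_1(\RR)$ and
\[
\mu=\sum_{i=1}^np_i\delta_{x_i},\qquad x_1<\dots<x_n,\qquad p_i>0,\qquad p_m^*:=p_1+\dots+p_m .
\]
A martingale coupling $\pi\in\Mart(\mu,\nu)$ is a family of laws $\pi_1,\dots,\pi_n$ with means $x_1,\dots,x_n$ and $\sum_ip_i\pi_i=\nu$. Let $U_\eta(v)=\int_0^vQ_\eta(u)\,du$ be the integrated quantile function of $\eta$. The graph of $U_\mu$ is a convex polygonal chain, and the heights of its vertices above $U_\nu$ are
\[
b_m:=U_\mu(p_m^*)-U_\nu(p_m^*),\qquad m=1,\dots,n-1 .
\]
By \cite[Proposition~1.8]{AM1}, the pair $(\mu,\nu)$ is irreducible if and only if the means agree and all $b_m$ are positive. We write $\Irr_n$ for the set of such pairs. In this setting the definition of \cite{AM1} takes the following form; see \cite[Remark~2.2]{AM1}.

\begin{definition}[$q$-Bass martingale]\label{def:bass}
Let $q\ll\lambda$ and $Z\sim q$. A coupling $\pi\in\Mart(\mu,\nu)$ is a $q$-Bass martingale if there are $y_1<\dots<y_n$ such that $\pi_i$ is the law of $T(y_i+Z)$ for every $i$, where $\alpha=\sum_ip_i\delta_{y_i}$ is the Bass measure and $T=Q_\nu\circ F_{\alpha*q}$.
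\end{definition}

\begin{theorem}[{\cite[Theorem~1.9]{AM1}}]\label{thm:AM}
If $(\mu,\nu)\in\Irr_n$ and $q\ll\lambda$, then there is a $q$-Bass martingale from $\mu$ to $\nu$.
\end{theorem}

\paragraph{Optimality for several reference measures.}
For $\eta\in\Prob_1(\RR)$, the function
\[
I_\eta(v):=v\,\mathrm{mean}(\eta)-U_\eta(v)=\int_{(0,1)}(u\wedge v-uv)\,dQ_\eta(u)
\]
is concave, vanishes at $0$ and $1$, and is unchanged by translations of $\eta$. For $\eta,q\in\Prob_1(\RR)$ we put
\begin{equation}\label{eq:Gamma}
\Gamma(\eta,q):=\int I_\eta\,dQ_q=\int I_q\,dQ_\eta=\int_\RR I_q(F_\eta(t))\,dt\in[0,\infty].
\end{equation}
If both laws are in $\Prob_2(\RR)$, or one is compactly supported, Hoeffding's formula shows that $\Gamma(\eta,q)$ is their maximal covariance, attained only by the comonotone coupling. Set
\[
\Scal_q(\pi):=\sum_{i=1}^np_i\,\Gamma(\pi_i,q),\qquad W_q:=\sup_{\pi\in\Mart(\mu,\nu)}\Scal_q(\pi).
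\]
For centered $q$ and finite second moments this is the problem $WT^q_{\Scal}(\mu,\nu)$ of \cite{Ts,AM1}, which the $q$-Bass martingale solves.

\begin{definition}[Loss]
The loss $\Loss(\pi)\in[1,\infty]$ of $\pi\in\Mart(\mu,\nu)$ is the infimum of all $\kappa\ge1$ such that
\[
W_q\le\kappa\,\Scal_q(\pi)\qquad\text{for every }q\in\Prob_1(\RR).
\]
The symmetric loss $\Lsym(\pi)\le\Loss(\pi)$ is defined in the same way, using only those $q$ that are symmetric about $0$.
\end{definition}

The loss can also be read in terms of convex order. Let $\bar\pi$ be the law with quantile function $\sum_ip_i(Q_{\pi_i}-x_i)$, that is, the quantile average of the increments of $\pi$. Since $\Scal_q(\pi)=\Gamma(\bar\pi,q)$, we have $\Loss(\pi)\le\kappa$ exactly when the dilation of $\bar\pi$ by $\kappa$ dominates $\bar\pi'$ in convex order for every $\pi'\in\Mart(\mu,\nu)$.

\subsection{Main contributions}

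We now state the results, which are proved in Sections~\ref{sec:upper}--\ref{sec:fixed}. The first one determines the worst-case symmetric loss up to an additive constant.

\begin{theorem}[Arbitrary weights]\label{thm:main}
Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item There is $(\mu,\nu)\in\Irr_n$ such that every $\pi\in\Mart(\mu,\nu)$ satisfies
\[
\Loss(\pi)\ge\Lsym(\pi)\ge\ln n-1 .
\]
\item For every $(\mu,\nu)\in\Irr_n$ there are a symmetric $q\in\Prob_1(\RR)$ with bounded density and a $q$-Bass martingale $\pi$ from $\mu$ to $\nu$ such that
\[
\Lsym(\pi)\le\ln n+3 .
\]
If $q$ is not required to be symmetric, one can instead achieve $\Loss(\pi)\le2\ln n+6$.
\end{enumerate}
\end{theorem}

The example in (i) has geometrically decreasing weights. Quantile discretizations have equal weights, and for these the growth is slightly slower.

\begin{theorem}[Equal weights]\label{thm:equal}
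There are absolute constants $c,C>0$ such that the following holds for $n\ge16$ and $p_1=\dots=p_n=1/n$.
\begin{enumerate}[label=(\roman*)]
\item For some $(\mu,\nu)\in\Irr_n$ with these weights, every $\pi\in\Mart(\mu,\nu)$ has $\Lsym(\pi)\ge c\ln n/\ln\ln n$.
\item For every $(\mu,\nu)\in\Irr_n$ with these weights, there are $q\in\Prob_1(\RR)$ with bounded density and a $q$-Bass martingale $\pi$ from $\mu$ to $\nu$ with $\Loss(\pi)\le C\ln n/\ln\ln n$.
\end{enumerate}
\end{theorem}

In both upper bounds $q$ depends on the marginals. The next result shows that Theorem~\ref{thm:main}(ii) fails without this freedom. Let $\Lambda_n(q)$ be the supremum of $\Lsym(\pi)$ over all $(\mu,\nu)\in\Irr_n$ and all $q$-Bass martingales $\pi$ from $\mu$ to $\nu$.

\begin{theorem}[A reference measure fixed in advance]\label{thm:fixed}
Let $q\ll\lambda$ be symmetric, let $\Fb=1-F_q$, and let $n\ge3$. Then $\Lambda_n(q)\ge n-1$. Moreover, $\Lambda_n(q)$ is finite if and only if
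\begin{equation}\label{eq:doubling}
\text{there is }c>0\text{ such that }\Fb(2x)\ge c\,\Fb(x)\text{ for all }x\ge0 .
\end{equation}
In particular, $\Lambda_n(q)=\infty$ if $q$ is Gaussian or compactly supported. For the Cauchy law, $\Lambda_n(q)\le2n-1$.
\end{theorem}

Thus, already with three atoms, the classical Bass martingale can collect an arbitrarily small fraction of the optimal value for another reference measure. The Cauchy law is within a factor two of the best fixed symmetric choice; it is admissible because Theorem~\ref{thm:AM} needs no moments of $q$.

In all our examples $\nu$ has a positive, piecewise constant density on a compact interval. The examples are close to being reducible, and the bounds on the density are not uniform. We do not determine the leading constant for $\Loss$, which lies between $1$ and $2$.

\paragraph{Relation to earlier work.}
We know of no earlier bounds on the loss in martingale transport. Our starting point, Proposition~\ref{prop:dual}, is a one-dimensional form of the duality for the Bass functional \cite{BST,Ts}.

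The closest results outside martingale transport concern fair resource allocation, where one allocation approximates all symmetric concave utilities within a logarithmic factor; see Kumar and Kleinberg \cite{KK}, Goel and Meyerson \cite{GM}, and Cho and Goel \cite{CG}. Those bounds involve the number of variables or ratios of the data, and neither is controlled here. From that literature we take the reduction to a one-parameter family of objectives, and the picture of long and short routes competing for the links of a line network. In our examples the heights $b_m$ act as the capacities of the links.

Rounding with a random shift is a standard device. The telescoping of logarithmic mass ratios in Proposition~\ref{prop:equal} is borrowed from random metric partitions \cite{FHRT,FRT}.

\paragraph{Notations.}
The symbols $F_\eta$ and $Q_\eta$ denote the distribution function and the left-continuous quantile function of $\eta$, and $dQ_\eta$ is the associated Stieltjes measure on $(0,1)$. Lebesgue measure is $\lambda$. The laws with finite $p$-th moment form $\Prob_p(\RR)$, and those with compact support form $\Prob_\infty(\RR)$. A random variable in a subscript stands for its law. We call a random variable \emph{simple} if it takes finitely many values. The letter $J$ denotes a random index with $\PP(J=i)=p_i$, and $\theta,\theta'$ are independent and uniform on $[0,1]$.

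\section{The $n$-atomic Bass functional}\label{sec:dual}

In this section we express $W_q$ through the gaps of an $n$-atomic measure and estimate it for two-point and three-point references. We fix $(\mu,\nu)\in\Irr_n$.

A \emph{configuration} is a vector $y\in\RR^n$ with gaps $h_m:=y_{m+1}-y_m\ge0$. We associate with it $\alpha=\sum_ip_i\delta_{y_i}$ and the step function $Y:=Q_\alpha$. For $q\in\Prob_\infty(\RR)$ we define
\[
d_q^y:=I_{\alpha*q}-I_\alpha,\qquad D_q(y):=\int d_q^y\,dQ_\nu,\qquad V_q(y):=\sum_{m=1}^{n-1}h_mb_m+D_q(y).
\]

\begin{proposition}[Duality]\label{prop:dual}
For $q\in\Prob_\infty(\RR)$ we have $W_q=\inf_yV_q(y)$. If also $q\ll\lambda$, then every maximizer of $\Scal_q$ is a $q$-Bass martingale, with a configuration $y$ such that $V_q(y)=W_q$.
\end{proposition}

\begin{proof}
Since $\Gamma(\nu,\alpha)-\Gamma(\mu,\alpha)=\int(I_\nu-I_\mu)\,dQ_\alpha=\sum_mh_mb_m$, we have
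\[
V_q(y)=\Gamma(\nu,\alpha*q)-\Gamma(\mu,\alpha).
\]
Given $\pi\in\Mart(\mu,\nu)$, let $(M,Z)$ be, conditionally on $J=i$, the comonotone coupling of $\pi_i$ and $q$. Then $Z$ is independent of $J$, and
\[
\Scal_q(\pi)=\operatorname{Cov}(M,Z)=\operatorname{Cov}(M,y_J+Z)-\operatorname{Cov}(x_J,y_J)\le V_q(y).
\]
If $q\ll\lambda$, then $\alpha*q$ is atomless, so equality holds if and only if $M=Q_\nu(F_{\alpha*q}(y_J+Z))$ a.s. Both assertions now follow by taking the configuration provided by Theorem~\ref{thm:AM}.

For general $q$, convolution with $\Unif_{[-\varepsilon,\varepsilon]}$ moves $Q_q$ and $Q_{\alpha*q}$ by at most $\varepsilon$. It therefore changes $\Scal_q(\pi)$ and $V_q(y)$ by at most $2\varepsilon\int|x|\,d\nu$, uniformly in $\pi$ and $y$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:d}
Let $Z\sim q\in\Prob_\infty(\RR)$ and $v\in(0,1)$. Then
\begin{equation}\label{eq:d}
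d_q^y(v)=\min_{c\in\RR}\left\{\int_0^v\EE\bigl(Z-c-|Y(u)-Y(v)|\bigr)^+du+\int_v^1\EE\bigl(c-Z-|Y(u)-Y(v)|\bigr)^+du\right\},
\end{equation}
and the minimum is attained in the convex hull of the support of $q$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $D_{aZ}(ay)=aD_Z(y)\ge0$ for $a>0$, and $I_{q'}\le I_q$ implies $D_{q'}\le D_q$.
\item If $Z_1,\dots,Z_k$ are simple and comonotone, then $\sum_jD_{Z_j}\le D_{Z_1+\dots+Z_k}$.
\item If $|Z|\le1$, then $D_Z(y)$ is unchanged when every $h_m$ is replaced by $h_m\wedge2$.
\item If $Z$ is integer-valued, then $\EE\,D_Z(\lfloor y+\theta\rfloor)\le D_Z(y)$, where $\lfloor y+\theta\rfloor_i:=\lfloor y_i+\theta\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $X\sim\eta$ we have $I_\eta(v)=\min_w\EE[v(X-w)^++(1-v)(w-X)^+]$, with the minimum at $w=Q_\eta(v)$. Apply this to $X=Y(u)+Z$, with $u$ uniform and independent of $Z$. Write $vx^++(1-v)x^-$ as $x^+-(1-v)x$ for $u<v$, and as $x^-+vx$ for $u>v$. The linear terms integrate to $I_\alpha(v)$, so
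\begin{equation}\label{eq:d2}
d_q^y(v)=\min_{w\in\RR}\left\{\int_0^v\EE(Y(u)+Z-w)^+du+\int_v^1\EE(w-Y(u)-Z)^+du\right\}.
\end{equation}
Substituting $w=Y(v)+c$ gives \eqref{eq:d}. The expression in \eqref{eq:d} is non-increasing in $c$ to the left of the support of $q$ and non-decreasing to its right, which locates the minimum.

(i) Homogeneity and positivity follow from \eqref{eq:d}. The inequality $I_{q'}\le I_q$ means that the centered versions of $q'$ and $q$ are in convex order. This relation is preserved by convolution with $\alpha$.

(ii) The values of $(Z_1,\dots,Z_k)$ are totally ordered coordinatewise. Join consecutive values by segments. Let $c$ be a minimizer for $Z=\sum_jZ_j$ in the convex hull of its range, and choose a point $(c_1,\dots,c_k)$ on this polygonal line with $\sum_jc_j=c$. The numbers $Z_j-c_j$ then have a common sign. Hence $\sum_j(\pm(Z_j-c_j)-a)^+\le(\pm(Z-c)-a)^+$ for all $a\ge0$. Now use $c_j$ in \eqref{eq:d} for $Z_j$.

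(iii) For $|c|\le1$, the expression in \eqref{eq:d} depends on $y$ only through $|Y(u)-Y(v)|\wedge2$.

(iv) If $w$ is optimal in \eqref{eq:d2} for $y$, use $\lfloor w+\theta\rfloor$ for the rounded configuration. The claim follows from $\lfloor Y(u)+\theta\rfloor+Z=\lfloor Y(u)+Z+\theta\rfloor$ and $\EE(\lfloor a+\theta\rfloor-\lfloor a'+\theta\rfloor)^+=(a-a')^+$.
\end{proof}

\subsection{Elementary reference measures}

Consider the laws
\[
\beta_s:=(1-s)\delta_0+s\delta_1\quad(0<s<1),\qquad \tau_s:=s\delta_{-1}+(1-2s)\delta_0+s\delta_1\quad(0<s\le\tfrac12).
\]
They satisfy $dQ_{\beta_s}=\delta_{1-s}$ and $dQ_{\tau_s}=\delta_s+\delta_{1-s}$. By \eqref{eq:Gamma}, $\Scal_q$ is linear in $dQ_q$. It therefore suffices to test the laws $\beta_s$ in the definition of $\Loss$, and the laws $\tau_s$ in that of $\Lsym$. By the smoothing used in Proposition~\ref{prop:dual}, one may equally test only compactly supported, absolutely continuous laws.

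A set $C\subseteq\{1,\dots,n-1\}$ cuts $(0,1]$ at the points $p_m^*$, $m\in C$, into \emph{blocks}. We write $(a,a']$ for the block containing $v$, and we put $b(C):=\sum_{m\in C}b_m$ and
\[
\Delta_s(C):=\int\min\{s(a'-a),\,v-a,\,a'-v\}\,dQ_\nu(v).
\]

\begin{proposition}\label{prop:cuts}
We have
\begin{gather}
W_{\beta_s}=\min_C\left\{b(C)+\int\min\{s(v-a),(1-s)(a'-v)\}\,dQ_\nu(v)\right\},\label{eq:beta}\\
\min_C\{b(C)+\Delta_s(C)\}\le W_{\tau_s}\le\min_C\{2b(C)+\Delta_s(C)\}.\label{eq:tau}
\end{gather}
\end{proposition}

\begin{proof}
The gaps of $\lfloor y+\theta\rfloor$ have means $h_m$. By Lemma~\ref{lem:d}(iv), the infimum in Proposition~\ref{prop:dual} may thus be restricted to integer configurations. For such a configuration let $C=\{m:h_m\ge1\}$. Keeping only $u\in(a,a']$ in \eqref{eq:d} gives
\[
d_Z^y(v)\ge\min_c\bigl\{(v-a)\EE(Z-c)^++(a'-v)\EE(c-Z)^+\bigr\}.
\]
This minimum is attained at a point of $\{0,1\}$ for $\beta_s$ and of $\{-1,0,1\}$ for $\tau_s$, and it equals the respective integrand. This proves the lower bounds. The discarded terms vanish at these points when $h=\one_C$ in the case of $\beta_s$, and when $h=2\cdot\one_C$ in the case of $\tau_s$. This proves the upper bounds.
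\end{proof}

\begin{remark}
Formula \eqref{eq:beta} has a geometric meaning. Keep only the vertices of $U_\mu$ indexed by $C$, together with the endpoints. On each edge of the resulting convex polygonal chain, measure the height above $U_\nu$ at the abscissa $sa+(1-s)a'$. Then $W_{\beta_s}$ is the smallest possible sum of these heights.
\end{remark}

The next result turns an inequality between optimal values into a martingale with small loss. Its proof is a minimax argument, given in Appendix~\ref{app}.

\begin{proposition}\label{prop:minimax}
Let $1\le\kappa<\kappa'$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\int_\RR W_{\one\{Z>r\}}\,dr\le\kappa W_Z$ for every simple centered $Z$. Then there are $q\in\Prob_1(\RR)$ with bounded density and a $q$-Bass martingale $\pi\in\Mart(\mu,\nu)$ with $\Loss(\pi)\le\kappa'$.
\item Suppose that $\int_0^\infty W_{\one\{Z>r\}-\one\{Z<-r\}}\,dr\le\kappa W_Z$ for every simple symmetric $Z$. Then the same holds with a symmetric $q$ and with $\Lsym$ in place of $\Loss$.
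\end{enumerate}
\end{proposition}

\section{Upper bounds on the loss}\label{sec:upper}

In this section $(\mu,\nu)\in\Irr_n$, and $Z$ is simple and centered. We treat two cases together. In the \emph{one-sided case}, $\xi_r:=\one\{Z>r\}$ for $r>0$. In the \emph{symmetric case}, $Z$ is symmetric and $\xi_r:=\one\{Z>r\}-\one\{Z<-r\}$.

\paragraph{Idea of the proof.}
We must bound $\int_0^\infty W_{\xi_r}\,dr$ by a multiple of $V_Z(y)$, for an arbitrary configuration $y$. To this end we round $y$ to a randomly shifted grid of mesh about $r$, and use the result as a competitor for $\xi_r$. A gap $h_m<r$ survives with probability about $h_m/r$, which is not integrable at infinity. However, there are only $n-1$ gaps, so all gaps much shorter than $r/n$ can be avoided simultaneously. Each gap is then charged only for $r\lesssim nh_m$, and this produces the factor $\ln n$. The terms $D_{\xi_r}$ are controlled by the following lemma.

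\begin{lemma}\label{lem:scales}
Let $B>1$ and $\vartheta=1-1/B$. Then $rW_{\xi_r}\le W_Z$ for all $r>0$, and for every configuration $y$,
\[
\int_0^\infty D_{\vartheta r\xi_r}(y)\,\frac{dr}r\le D_Z(y)\ln B .
\]
\end{lemma}

\begin{proof}
Let $Z'$ be a finite non-negative combination of the $\xi_r$ with $|Z'|\le|Z|$. We claim that $I_{Z'}\le I_Z$. Put $v_0=\PP(Z\le0)$. Since $\EE Z'\ge0=\EE Z$, for $v\ge v_0$ we have
\[
I_{Z'}(v)=\int_v^1Q_{Z'}-(1-v)\EE Z'\le\int_v^1Q_Z=I_Z(v).
\]
In the symmetric case the same inequality follows for $v\le1-v_0$. On the remaining interval, $[0,v_0]$ or $[1-v_0,v_0]$, the function $I_{Z'}$ is affine and $I_Z$ is concave. This proves the claim.

The choice $Z'=r\xi_r$ and \eqref{eq:Gamma} give the first assertion. The choice $Z'=\sum_{|k|\le N}\vartheta B^kr\,\xi_{B^kr}$ is also admissible, because $\sum_{k\le j}\vartheta B^k=B^j$. Lemma~\ref{lem:d}(i)--(ii) then yields, as $N\to\infty$,
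\[
\sum_{k\in\mathbb Z}D_{\vartheta B^kr\,\xi_{B^kr}}(y)\le D_Z(y).
\]
Integrate against $dr/r$ over $[1,B)$.
\end{proof}

\begin{proposition}\label{prop:general}
Let $B=2e(n-1)$ and $K_n=1+\frac{B\ln B}{B-1}$. Then $K_n<\ln n+3$, and in both cases
\[
\int_0^\infty W_{\xi_r}\,dr\le K_nW_Z .
\]
\end{proposition}

\begin{proof}
Fix a configuration $y$, and put $N=n-1$ and $t=\vartheta r$ with $\vartheta=1-1/B$. The gaps $g_m$ of $\lfloor y/t+\theta\rfloor$ are non-negative integers with $\EE g_m=h_m/t$. Call $m$ \emph{short} if $Nh_m<t$, and \emph{long} otherwise. Put $\delta(t):=\sum_{m\text{ short}}h_m/t$.

With probability at least $1-\delta(t)$, we have $g_m=0$ for all short $m$. On this event, Proposition~\ref{prop:dual} and Lemma~\ref{lem:d}(iii) give
\[
W_{\xi_r}\le\sum_{m\text{ long}}(g_m\wedge2)\,b_m+D_{\xi_r}(\lfloor y/t+\theta\rfloor).
\]
The right-hand side is always non-negative. Taking expectations and using Lemma~\ref{lem:d}(i),(iv), we obtain
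\begin{equation}\label{eq:onescale}
W_{\xi_r}\le\delta(t)W_{\xi_r}+\sum_{m\text{ long}}\Bigl(\frac{h_m}t\wedge2\Bigr)b_m+\frac1tD_{t\xi_r}(y).
\end{equation}

We now integrate in $r$. By Lemma~\ref{lem:scales}, the first term contributes at most
\[
W_Z\int_0^\infty\delta(t)\,\frac{dt}t=W_Z\sum_{m:\,h_m>0}\int_{Nh_m}^\infty\frac{h_m}{t^2}\,dt\le W_Z .
\]
Since $\int_0^{Nh}(h/t\wedge2)\,dt=h(1+\ln(2N))=h\ln B$, the second term contributes $\vartheta^{-1}\ln B\sum_mh_mb_m$. By Lemma~\ref{lem:scales} again, the third contributes at most $\vartheta^{-1}D_Z(y)\ln B$. Hence
\[
\int_0^\infty W_{\xi_r}\,dr\le W_Z+\vartheta^{-1}V_Z(y)\ln B,
\]
and we take the infimum over $y$.

Finally, $K_n=\ln(n-1)+2+\ln2+\frac{\ln B}{B-1}$. The last term is less than $0.4$ for $n=2$ and less than $0.25$ for $n\ge3$. Thus $K_n<\ln n+3$.
\end{proof}

For equal weights we can do better by making fewer cuts wherever the mass of $\alpha$ varies slowly.

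\begin{proposition}\label{prop:equal}
There is an absolute constant $C_0$ such that, if $n\ge16$ and all $p_i=1/n$, then in the one-sided case
\[
\int_0^\infty W_{\xi_r}\,dr\le C_0\,\frac{\ln n}{\ln\ln n}\,W_Z .
\]
\end{proposition}

\begin{proof}
Fix a configuration $y$ and put $A=e(\ln n)^{1/3}$. For $r>0$ put $t=r/2$, $\varepsilon=r/16$ and $s=\PP(Z>r)$. Values of $r$ with $s=0$ do not contribute to the integral.

\smallskip
\noindent\emph{Step 1: the random cuts.}
Consider the bins $B_k=[k\varepsilon,(k+1)\varepsilon)$ with masses $a_k=\alpha(B_k)$. If $a_k>0$, set $\phi_k=\log_Aa_k-k/A$. \emph{Mark} the bin $B_k$ if $a_{k-1}>0$ and
\[
\text{either}\quad a_k=0\quad\text{or}\quad\lfloor\phi_k+\theta\rfloor<\lfloor\phi_{k-1}+\theta\rfloor .
\]
In each marked bin select the point $(k+\frac{1+\theta'}2)\varepsilon$, which is uniform in its right half. Obtain a second family of points by applying the same construction to the reflection of $\alpha$ and reflecting back. Almost surely no selected point is an atom of $\alpha$. Let $C$ be the set of $m$ for which $(y_m,y_{m+1})$ contains a selected point.

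\smallskip
\noindent\emph{Step 2: the cost of the blocks.}
Let $\rho_-(v)$ and $\rho_+(v)$ be the Lebesgue measures of the sets of $u<v$ and of $u>v$, respectively, with $|Y(u)-Y(v)|\le2\varepsilon=t/4$. Distinguishing $c\le t/2$ from $c\ge t/2$ in \eqref{eq:d}, we find
\begin{equation}\label{eq:dlow}
d^y_{t\xi_r}(v)\ge\frac t4\min\{s\rho_-(v),(1-s)\rho_+(v)\}.
\end{equation}

Let $v$ lie in the block $(a,a']$. Suppose that $Y(v)\in B_k$ and that the lowest atom of this block lies in $B_j$ with $j<k$. None of the bins $B_{j+1},\dots,B_{k-1}$ is marked. Therefore $a_j,\dots,a_{k-1}$ are positive, and $\phi_i<\phi_{k-1}+1$ for $j\le i<k$. It follows that
\[
\sum_{i=j}^{k-1}a_i\le a_{k-1}\sum_{l\ge0}A^{1-l/A}\le A\Bigl(1+\frac A{\ln A}\Bigr)a_{k-1}\le2A^2a_{k-1}.
\]
The set defining $\rho_-(v)$ contains all $u<v$ with $Y(u)\in B_{k-1}\cup B_k$. Hence $v-a\le2A^2\rho_-(v)$, and this is also clear when $j=k$. The second family gives $a'-v\le2A^2\rho_+(v)$. By \eqref{eq:beta} and \eqref{eq:dlow}, almost surely
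\begin{equation}\label{eq:blocks}
W_{\xi_r}\le b(C)+\frac{8A^2}tD_{t\xi_r}(y).
\end{equation}

\smallskip
\noindent\emph{Step 3: the probability of a cut.}
Let $h_m>0$. The first family meets $(y_m,y_{m+1})$ with probability at most
\[
\frac2\varepsilon\int_{y_m}^{y_{m+1}}\PP(x\text{ lies in the right half of a marked bin})\,dx .
\]
The second family behaves symmetrically. In particular, $\PP(m\in C)\le4h_m/\varepsilon$.

Now let $\varepsilon\ge2h_m$, let $x\in(y_m,y_{m+1})$, and put $G_x(z)=\alpha([x-z,x])$. Note that $G_x(z)\ge1/n$ for $z\ge h_m$. If $x$ lies in the right half of $B_k$, then $a_k\ge G_x(\varepsilon/2)>0$ and $a_{k-1}\le G_x(2\varepsilon)$. The bin is never marked if $a_{k-1}=0$, and otherwise it is marked with probability at most $(\phi_{k-1}-\phi_k)^+$. So the integrand above is at most
\[
\frac1A+\log_A\frac{G_x(2\varepsilon)}{G_x(\varepsilon/2)} .
\]
The logarithms telescope:
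\[
\int_{2h_m}^\infty\ln\frac{G_x(2\varepsilon)}{G_x(\varepsilon/2)}\,\frac{d\varepsilon}\varepsilon=\int_{h_m}^{4h_m}\ln\frac{G_x(\infty)}{G_x(z)}\,\frac{dz}z\le\ln4\,\ln n .
\]
Adding the two families, and bounding the probability by $1$ for $\varepsilon<2h_m$, we get
\begin{equation}\label{eq:cutprob}
\int_0^{nh_m}\PP(m\in C)\,d\varepsilon\le h_m\Bigl(2+\frac{4\ln n}A+\frac{4\ln4\,\ln n}{\ln A}\Bigr)\le h_m\Bigl(2+\frac{10\ln n}{\ln A}\Bigr).
\end{equation}

\smallskip
\noindent\emph{Step 4: integration over the scales.}
Call $m$ short if $nh_m<\varepsilon$, and long otherwise. The probability that $C$ contains a short index is at most $\delta(\varepsilon):=\sum_{m\text{ short}}4h_m/\varepsilon$, and $\int_0^\infty\delta(\varepsilon)\,d\varepsilon/\varepsilon\le4$. As in \eqref{eq:onescale}, inequality \eqref{eq:blocks} gives
\[
W_{\xi_r}\le\delta(\varepsilon)W_{\xi_r}+\sum_{m\text{ long}}\PP(m\in C)\,b_m+\frac{8A^2}tD_{t\xi_r}(y).
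\]
Integrating in $r$, by \eqref{eq:cutprob} and Lemma~\ref{lem:scales} with $B=2$, we obtain
\[
\int_0^\infty W_{\xi_r}\,dr\le4W_Z+16\Bigl(2+\frac{10\ln n}{\ln A}\Bigr)\sum_mh_mb_m+16A^2D_Z(y).
\]
All coefficients are $O(\ln n/\ln\ln n)$. Take the infimum over $y$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(ii) and \ref{thm:equal}(ii)]
The bound on $\Lsym$ follows from the symmetric case of Proposition~\ref{prop:general} and from Proposition~\ref{prop:minimax}(ii). For $\Loss$, split the integral in Proposition~\ref{prop:minimax}(i) at $r=0$. The positive half is bounded by Proposition~\ref{prop:general}, or by Proposition~\ref{prop:equal} for equal weights. The same bound holds for the negative half, by reflecting $\mu$, $\nu$ and $Z$.
\end{proof}

\section{Lower bounds on the loss}\label{sec:lower}

All our examples have the same form. Given weights $p_i>0$ and lengths $\ell_i>0$, put
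\begin{equation}\label{eq:nu}
t_0=0,\qquad t_i=\ell_1+\dots+\ell_i,\qquad\nu=\sum_{i=1}^np_i\,\Unif_{[t_{i-1},t_i]} .
\end{equation}
For a set $K$ of indices write $p(K)=\sum_{i\in K}p_i$ and $\ell(K)=\sum_{i\in K}\ell_i$. For $\sigma\ge0$ define
\[
\Phi(\sigma):=\min_{\mathcal P}\Bigl\{|\mathcal P|-1+\sigma\sum_{K\in\mathcal P}p(K)\ell(K)\Bigr\},
\]
where $\mathcal P$ ranges over the partitions of $\{1,\dots,n\}$ into blocks of consecutive indices.

The measure $dQ_\nu$ spreads the mass $\ell_i$ uniformly over $(p_{i-1}^*,p_i^*)$. At points at distance at least $s$ from both ends of this interval, the integrand of $\Delta_s(C)$ equals $s(a'-a)$. Hence, if $(\mu,\nu)\in\Irr_n$ has the weights $p_i$ and all $b_m\ge b>0$, then \eqref{eq:tau} gives
\begin{equation}\label{eq:Wlow}
W_{\tau_s}\ge\Bigl(1-\frac{2s}{\min_ip_i}\Bigr)\,b\,\Phi(s/b).
\end{equation}

Let $\mu^b$ put the weight $p_i$ at the midpoint of $[t_{i-1},t_i]$, except that the first atom is moved to the right by $b/p_1$ and the last one to the left by $b/p_n$. For small $b>0$ the atoms remain ordered and $b_m=b$ for all $m$. In particular, $(\mu^b,\nu)\in\Irr_n$.

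\begin{lemma}\label{lem:lower}
Let $y$ be a configuration. Let $\sigma:[0,\infty)\to[0,\infty)$ be a non-zero, non-increasing, right-continuous function with finitely many values and bounded support. Then
\begin{equation}\label{eq:ratio}
\liminf_{b\downarrow0}\ \inf_{\pi\in\Mart(\mu^b,\nu)}\Lsym(\pi)\ \ge\ \frac{\displaystyle\int_0^\infty\Phi(\sigma(r))\,dr}{\displaystyle y_n-y_1+\int_0^\infty\sigma(r)\sum_{i,j:\,|y_i-y_j|\le r}p_i\ell_j\,dr}.
\end{equation}
\end{lemma}

\begin{proof}
For small $b$ there is a simple symmetric $Z$ with $\PP(Z>r)=b\sigma(r)$ for $r\ge0$. It is the comonotone integral of the variables $\xi_r=\one\{Z>r\}-\one\{Z<-r\}$, and $\xi_r\sim\tau_{b\sigma(r)}$ when $\sigma(r)>0$. For every $\pi$,
\[
\int_0^\infty W_{\xi_r}\,dr\le\Lsym(\pi)\int_0^\infty\Scal_{\xi_r}(\pi)\,dr=\Lsym(\pi)\,\Scal_Z(\pi)\le\Lsym(\pi)\,V_Z(y).
\]
By \eqref{eq:Wlow}, the left-hand side is at least $(1-O(b))\,b$ times the numerator in \eqref{eq:ratio}. The choice $c=0$ in \eqref{eq:d} gives
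\[
V_Z(y)\le b(y_n-y_1)+\sum_{i,j}p_i\ell_j\,\EE(Z-|y_i-y_j|)^+,
\]
which is $b$ times the denominator.
\end{proof}

In the first example, the $k$-th reference measure favours jumps across $k$ vertices of the chain. About $n/k$ such jumps fit side by side, and the competition between the different values of $k$ produces the harmonic series.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $R\ge2$ take
\begin{equation}\label{eq:geom}
p_i=\frac{R^{-i}}{R^{-1}+\dots+R^{-n}},\qquad\ell_i=\frac1{p_i},\qquad\text{so that}\qquad p_i\ell_j=R^{j-i}.
\end{equation}
Let $y_i=i$. Put $\sigma=nR^{-k}$ on $[k-1,k)$ for $k=1,\dots,n-1$, and $\sigma=0$ on $[n-1,\infty)$.

A block with more than $k$ indices has $p(K)\ell(K)\ge R^k$. A partition without such a block has at least $n/k$ blocks. Thus $\Phi(nR^{-k})\ge n/k-1$, and the numerator in \eqref{eq:ratio} is at least
\[
n\sum_{k=1}^{n-1}\frac1k-(n-1)>(n-1)(\ln n-1).
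\]
For $r\in[k-1,k)$ the sum in the denominator is at most $n^2R^{k-1}$. So the denominator is at most $n-1+n^4/R$. Choose $R$ large and then $b$ small.
\end{proof}

Reproducing \eqref{eq:geom} with equal weights would take exponentially many atoms. We use a hierarchical arrangement instead.

\begin{proof}[Proof of Theorem~\ref{thm:equal}(i)]
Let $L\ge4$ be even and $n\ge L^{7L}$. We construct a pair with equal weights for which every coupling has $\Lsym\ge L/80$. The largest admissible $L$ is of order $\ln n/\ln\ln n$, and bounded $n$ are covered by $\Lsym\ge1$, so this proves the assertion.

\smallskip
\noindent\emph{Step 1: the construction.}
Put $R=L^2$ and $A=L^{4L}$. Consider the \emph{sites} $z=1,\dots,L^L-1$. Write $z=L^kz'$ with $L\nmid z'$, and call $k=k(z)$ the level of $z$. Call the site \emph{heavy} if $z'$ is odd and \emph{wide} if $z'$ is even.

We distribute the indices $1,\dots,n$ over the sites in increasing order. A heavy site of level $k$ receives $AR^k$ indices. A wide site of level $k$ receives one index, of length $nR^k/A$. This uses fewer than $L^{7L}$ indices, and the others are placed at an extra site $0$. All indices outside the wide sites have a common small length $\eta>0$. Both terms of the ratio in \eqref{eq:ratio} are continuous in $\eta$, so we may evaluate them at $\eta=0$. Observe that the total weight of a heavy site of level $k$, multiplied by the length of a wide site of level $k'$, is $R^{k+k'}$.

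The configuration is constant on each site, with
\[
y(1)-y(0)=L^L,\qquad y(z+1)-y(z)=1+L^{k(z)-1}+L^{k(z+1)-1}\quad(z\ge1).
\]
There are at most $L^{L-k}$ sites of level $k$, for $0\le k<L$. Hence $y_n-y_1\le4L^L$. Two distinct sites $z,\tilde z\ge1$ of levels $k\ge k'$ satisfy
\begin{equation}\label{eq:sep}
|y(z)-y(\tilde z)|\ge\max\{|z-\tilde z|,L^{k-1}\}\ge\max\{L^{k'},L^{k-1}\}.
\end{equation}
Finally, let $\sigma=R^{-2}$ on $[0,L)$, let $\sigma=R^{-2j}$ on $[L^{j-1},L^j)$ for $2\le j<L$, and let $\sigma=0$ on $[L^{L-1},\infty)$.

\smallskip
\noindent\emph{Step 2: the numerator.}
Fix $1\le j<L$. Consider the pairs of sites $\bigl((2a-1)L^j,\,2aL^j\bigr)$ with $2\le2a\le L^{L-j}$ and $L\nmid2a$. There are at least $L^{L-j}/4$ of them, and they span disjoint ranges. Each consists of a heavy site and a wide site of level $j$.

In any partition, the range of such a pair either contains a cut or lies in one block $K$. In the latter case the pair contributes $1$ to $R^{-2j}p(K)\ell(K)$. Therefore $\Phi(R^{-2j})\ge L^{L-j}/4$, and the numerator is at least
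\[
\sum_{j=1}^{L-1}(L^j-L^{j-1})\frac{L^{L-j}}4\ge\frac{L^{L+1}}8 .
\]

\smallskip
\noindent\emph{Step 3: the denominator.}
The extra site is too far away to contribute to the integral. Pairs of wide sites, equal or not, contribute at most $L^L\cdot L^{2L}\cdot R^L/A=L^L$.

It remains to consider pairs formed by a heavy and a wide site. Where $\sigma(r)=R^{-2j}$, we have $r<L^j$. By \eqref{eq:sep}, a contributing pair with levels $k\ge k'$ then satisfies $k\le j$, $k'\le j-1$ and $|z-\tilde z|<L^j$. For given levels there are at most $L^{L-k}\cdot2L^{j-k'}$ such pairs. Their contribution for this value of $j$ is at most
\[
L^jR^{-2j}\sum_{k\le j,\ k'\le j-1}2L^{L+j-k-k'}R^{k+k'}=2L^L\sum_{k\le j,\ k'\le j-1}L^{-(2j-k-k')}\le4L^{L-1}.
\]
Summing over $j$, we see that the denominator is at most $4L^L+L^L+4L^L=9L^L$. The ratio in \eqref{eq:ratio} is thus at least $L/72$ at $\eta=0$. Choose $\eta$ small and then $b$ small.
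\end{proof}

\section{A reference measure fixed in advance}\label{sec:fixed}

In this section $q\ll\lambda$ is symmetric and $\Fb=1-F_q$. We begin with two identities that hold for any $\pi\in\Mart(\mu,\nu)$. Let $(x_J,M)\sim\pi$ and $t_m=Q_\nu(p_m^*)$, which is consistent with \eqref{eq:nu}. For every $t\in\RR$,
\begin{equation}\label{eq:balance}
\PP(J\le m,\,M>t)-\PP(J>m,\,M\le t)=p_m^*-F_\nu(t).
\end{equation}
Moreover, $U_\mu(p_m^*)=\EE[M;J\le m]$ and $U_\nu(p_m^*)=t_mp_m^*-\EE(t_m-M)^+$. Together with \eqref{eq:balance}, this gives
\begin{equation}\label{eq:budget}
\begin{aligned}
b_m&=\EE[(M-t_m)^+;J\le m]+\EE[(t_m-M)^+;J>m]\\
&=\int_\RR\min\{\PP(J\le m,\,M>t),\ \PP(J>m,\,M\le t)\}\,dt .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:fixedupper}
Suppose that \eqref{eq:doubling} holds. Then $\Fb>0$ everywhere, and
\[
\Lambda_n(q)\le\max_{1\le k\le n}\left\{2(n-k)+\sup_{r\ge0}\frac{\Fb(r)}{\Fb((2k-1)r)}\right\}<\infty .
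\]
\end{proposition}

\begin{proof}
Positivity of $\Fb$ and finiteness of the bound follow by iterating \eqref{eq:doubling}. Let $\pi$ be a $q$-Bass martingale with configuration $y$, and put $w(v)=Q_{\alpha*q}(v)$. If $v=F_\nu(t)\in(0,1)$, then $F_{\pi_i}(t)=F_q(w(v)-y_i)$. Since $I_{\tau_s}(u)=\min\{s,u,1-u\}$, formula \eqref{eq:Gamma} gives
\[
\Scal_{\tau_s}(\pi)=\int\psi\,dQ_\nu,\qquad\psi(v):=\sum_ip_i\min\{s,\Fb(|w(v)-y_i|)\}.
\]
Choose $r\ge0$ with $\Fb(r)=s$, and let $C=\{m:h_m\ge2r\}$. If the largest block contains $k$ atoms, then $|C|\le n-k$.

Let $m\in C$. For each $v$, either $w(v)\ge y_m+r$ or $w(v)\le y_{m+1}-r$. In either case, one of the two probabilities in \eqref{eq:budget} is at most $\psi(v)$ when $F_\nu(t)=v$. Hence $b_m\le\Scal_{\tau_s}(\pi)$.

Now let $v$ lie in a block $(a,a']$ with atoms $y_{i_0},\dots,y_{i_1}$. Recall that $v=\sum_ip_iF_q(w(v)-y_i)$. If $w(v)\ge y_{i_1}+r$, then
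\[
a'-v\le\sum_{i\le i_1}p_i\Fb(w(v)-y_i)\le\psi(v).
\]
Likewise, $v-a\le\psi(v)$ if $w(v)\le y_{i_0}-r$. In the remaining case every atom of the block is within $(2k-1)r$ of $w(v)$, so that $\psi(v)\ge(a'-a)\Fb((2k-1)r)$. Altogether,
\[
\Delta_s(C)\le\frac{\Fb(r)}{\Fb((2k-1)r)}\,\Scal_{\tau_s}(\pi).
\]
The upper bound in \eqref{eq:tau} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Proposition~\ref{prop:fixedupper} gives finiteness under \eqref{eq:doubling}. For the Cauchy law, $\Fb(r)$ is proportional to $\arctan(1/r)$. By concavity of the arctangent, $\Fb(r)\le(2k-1)\Fb((2k-1)r)$, and the bound $2n-1$ follows. It remains to prove the lower bounds.

\smallskip
\noindent\emph{Step 1: a family of $q$-Bass martingales.}
Let $\nu$ be given by \eqref{eq:nu} and \eqref{eq:geom}, with $R\ge2$. We record that
\begin{equation}\label{eq:sizes}
1-p_1\le1/R,\qquad t_{n-1}\le t_n/R,\qquad t_{n-1}\le4R^{n-2}.
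\end{equation}
Let $H>0$ satisfy $\Fb(H/2)>0$, put $y_i=iH$, and let $T$ be as in Definition~\ref{def:bass}. With $Z\sim q$ independent of $J$, set $M=T(y_J+Z)$ and $x_i=\EE\,T(y_i+Z)$. The $x_i$ are strictly increasing, because $Q_\nu$ is strictly increasing and $F_q(Z+H)>F_q(Z)$ with positive probability. So the law $\pi$ of $(x_J,M)$ is a $q$-Bass martingale from $\mu=\sum_ip_i\delta_{x_i}$ to $\nu$.

The pair is irreducible. Indeed, if $b_m=0$, then \eqref{eq:budget} and the absence of atoms of $\nu$ give $T(y_m+Z)<t_m<T(y_{m+1}+Z')$ a.s., for an independent copy $Z'$ of $Z$. This fails on the event $\{Z>H/2,\ Z'<-H/2\}$, which has positive probability.

We need three estimates. Since $p_m\ge\sum_{i>m}p_i$, we have $F_{\alpha*q}(y_m+H/2)\le p_m^*$, and therefore
\begin{equation}\label{eq:tailup}
\pi_i((t_m,\infty))\le\Fb\bigl((m-i+\tfrac12)H\bigr),\qquad i\le m .
\end{equation}
As $H\to\infty$, the value $T(y_j)$ tends to the midpoint of $[t_{j-1},t_j]$. So, for large $H$,
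\begin{equation}\label{eq:taillow}
\EE[(M-t_{j-1})^+;J=i]\ge\tfrac13R^{j-i}\,\Fb((j-i)H),\qquad i<j .
\end{equation}
Finally, \eqref{eq:Gamma} gives, for $X\sim\eta$ and $t\le t'$,
\begin{equation}\label{eq:window}
\Gamma(\eta,\tau_s)\le s(t'-t)+\EE(X-t')^++\EE(t-X)^+ .
\end{equation}

\smallskip
\noindent\emph{Step 2: condition \eqref{eq:doubling} holds.}
Put $\varepsilon=\Fb(H/2)$ and $b=\EE[(M-t_{n-1})^+;J=1]$. By \eqref{eq:budget}, all $b_m\ge b$. By \eqref{eq:tailup}, \eqref{eq:taillow} and \eqref{eq:doubling}, for large $H$,
\[
c_1\varepsilon R^{n-1}\le b\le\varepsilon R^{n-1},
\]
where $c_1>0$ depends only on $q$ and $n$. Take $s=nb/R$, which tends to $0$ as $H\to\infty$. A block with at least two indices has $p(K)\ell(K)\ge R$, so $\Phi(n/R)\ge n-1$. Hence \eqref{eq:Wlow} gives $W_{\tau_s}\ge(1-o(1))(n-1)b$.

Next apply \eqref{eq:window} to $\pi_i$ with $[t,t']=[t_{i-1},t_i]$, multiply by $p_i$, and sum over $i$. The first terms add up to $ns$. By \eqref{eq:tailup}, the second terms add up to
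\[
\sum_{i<j}p_i\int_{t_{j-1}}^{t_j}\pi_i((t,\infty))\,dt\le b+n^2\varepsilon R^{n-2},
\]
where $b$ accounts for $(i,j)=(1,n)$. By \eqref{eq:balance} and \eqref{eq:tailup}, $\PP(J=i,\,M\le t_{i-1})\le\varepsilon$. So, by \eqref{eq:sizes}, the third terms add up to at most $4n\varepsilon R^{n-2}$.

Thus $\Scal_{\tau_s}(\pi)\le(1+c_2/R)\,b$, with $c_2$ depending only on $q$ and $n$. Letting $H\to\infty$ and then $R\to\infty$ gives $\Lambda_n(q)\ge n-1$.

\smallskip
\noindent\emph{Step 3: condition \eqref{eq:doubling} fails.}
Now put $b=\min_mb_m$. We choose a sequence of pairs $(H,s)$ along which
\[
s\to0,\qquad s/b\to0,\qquad\Fb(3H/2)/s\to0 .
\]
If $q$ is compactly supported, fix $H=\max\operatorname{supp}q$ and let $s\to0$. Otherwise, the failure of \eqref{eq:doubling} provides a sequence $H\to\infty$ with $\Fb(3H/2)/\Fb(H)\to0$. By \eqref{eq:budget} and \eqref{eq:taillow}, $b\ge\Fb(H)/3$ for large $H$, and we take $s=(\Fb(H)\Fb(3H/2))^{1/2}$.

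For small $s/b$, the minimum defining $\Phi(s/b)$ is attained by the partition with one block. So \eqref{eq:Wlow} gives $W_{\tau_s}\ge(1-o(1))\,st_n$. Apply \eqref{eq:window} with $[0,t_{n-1}]$ to $\pi_1$, and with $[0,t_n]$ to the other $\pi_i$. Since $n\ge3$, \eqref{eq:tailup} and \eqref{eq:sizes} yield
\[
\Scal_{\tau_s}(\pi)\le st_{n-1}+\ell_n\Fb(3H/2)+(1-p_1)\,st_n\le\bigl(2/R+o(1)\bigr)\,st_n .
\]
Hence $\Lambda_n(q)\ge R/2$ for every $R\ge2$, that is, $\Lambda_n(q)=\infty$.
\end{proof}

\appendix
\section{Postponed proof}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
In case (i) let $e_s$ be the centered version of $\beta_s$, and in case (ii) let $e_s=\tau_s$. Applied to a variable $Z$ whose quantile function is a finite sum $\sum_sc_sQ_{e_s}$ with $c_s\ge0$, the hypothesis reads
\begin{equation}\label{eq:hyp}
\sum_sc_sW_{e_s}\le\kappa\sup_\pi\sum_sc_s\Scal_{e_s}(\pi).
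\end{equation}

The set $\Mart(\mu,\nu)$ is convex and weakly compact. Since $\pi_i\le\nu/p_i$, weak convergence in this set implies $L^1$-convergence of the $Q_{\pi_i}$. Thus $\Scal_q$ is continuous for $q\in\Prob_\infty(\RR)$, and it is concave by \eqref{eq:Gamma}. Since $\mu\ne\nu$, the concave function $\sum_ip_iI_{\pi_i}$ is non-zero for any fixed $\pi$. Hence $W_{e_s}\ge c_0s(1-s)$ for some $c_0>0$ and all $s$.

\smallskip
\noindent\emph{Step 1: finitely many references.}
Let $q_0=\Unif_{[-1,1]}$, and choose $\varepsilon>0$ with $1/\kappa-\varepsilon W_{q_0}\ge1/\kappa'$. For a finite set $G$ of parameters and a probability vector $\omega$ on $G$, put
\[
\Psi(\pi,\omega)=\varepsilon\Scal_{q_0}(\pi)+\sum_{s\in G}\omega_s\frac{\Scal_{e_s}(\pi)}{W_{e_s}} .
\]
This is a continuous concave-convex function on a product of compact convex sets, so it has a saddle point $(\pi^G,\omega^G)$ \cite{Si}. By \eqref{eq:hyp}, its value is at least $1/\kappa$. Testing with Dirac vectors $\omega$ gives
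\begin{equation}\label{eq:finiteG}
W_{e_s}\le\kappa'\,\Scal_{e_s}(\pi^G),\qquad s\in G .
\end{equation}
Moreover, $\pi^G$ maximizes $\Scal_{q_G}$, where
\[
Q_{q_G}=\varepsilon Q_{q_0}+\sum_{s\in G}\frac{\omega_s^G}{W_{e_s}}\,Q_{e_s}.
\]
The law $q_G$ is compactly supported, has density at most $1/(2\varepsilon)$, and is symmetric in case (ii). Its first absolute moment is at most $\varepsilon+4/c_0$, because $\|Q_{e_s}\|_{L^1}\le4s(1-s)$.

By Proposition~\ref{prop:dual}, $\pi^G$ is a $q_G$-Bass martingale whose configuration $y^G$ satisfies
\[
\sum_mh_m^Gb_m\le W_{q_G}\le1+\varepsilon W_{q_0}.
\]
We normalize $y_1^G=0$. Since all $b_m$ are positive, the configurations $y^G$ are uniformly bounded.

\smallskip
\noindent\emph{Step 2: passage to the limit.}
Let $G$ increase to a countable dense set of parameters. Along a subsequence, $y^G\to y$, and $q_G\to q$ and $\pi^G\to\pi\in\Mart(\mu,\nu)$ weakly. The limit $q$ belongs to $\Prob_1(\RR)$, has density at most $1/(2\varepsilon)$, and is symmetric in case (ii).

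Let $\alpha_G$ and $\alpha$ be the measures associated with $y^G$ and $y$. Then $F_{\alpha_G*q_G}\to F_{\alpha*q}$ uniformly, and $Q_{q_G}\to Q_q$ almost everywhere. With $\theta$ independent of $J$, it follows that
\[
F_{\alpha_G*q_G}\bigl(y_J^G+Q_{q_G}(\theta)\bigr)\longrightarrow F_{\alpha*q}\bigl(y_J+Q_q(\theta)\bigr)\quad\text{a.s.}
\]
The limit is uniformly distributed, so it is a.s.\ a continuity point of $Q_\nu$. Hence $\pi_i$ is the law of $T(y_i+Z)$, with $Z\sim q$ and $T=Q_\nu\circ F_{\alpha*q}$. The means $x_i$ are distinct, so the $y_i$ are distinct, and $\pi$ is a $q$-Bass martingale.

By \eqref{eq:finiteG}, $\Scal_{e_s}(\pi')\le\kappa'\Scal_{e_s}(\pi)$ for every $\pi'\in\Mart(\mu,\nu)$ and a dense set of $s$. Both sides are continuous in $s$, so the inequality holds for all $s$. Since the elementary references determine the loss, the proof is complete.
\end{proof}

\end{document}
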